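\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\nb}{\overline n}
\newcommand{\EE}{\mathbb E}
\newcommand{\ud}{\mathrm d}
\newcommand{\bp}{\noindent{\it Proof.}\ }
\newcommand{\ep}{\hfill$\Box$}

\begin{document}
\sloppy

\title{A Short Proof of the Consistency of\\ Cluster-Aided Mobility Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster-aided predictor estimates the transition kernel of one mobile user from the short trajectories of a whole population. Jeong, Leconte and Proutiere showed that, as the population grows, its error is at most that of the worst prior which the trajectories cannot tell apart from the true one. Their argument combines a Schwartz-type concentration result for the posterior, whose proof they omit, with a continuity lemma. In this paper, we give a self-contained proof that needs neither. The predictor is the ordinary Bayes rule for a single estimated prior. By Jensen's inequality, the likelihood of that prior is at least the marginal likelihood. Fatou's lemma then forces each of its limit points to generate the true law of the trajectories, and the theorem follows.
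\end{abstract}

\section{Introduction}

When only a few moves of a user have been recorded, her own history says little about where she will go next, and it is natural to borrow information from other users. The CAMP predictor of Jeong, Leconte and Proutiere \cite{JLP} does so in a hierarchical Bayesian model. Each user follows her own Markov chain, the transition kernels are drawn from an unknown prior $\mu$, and the uncertainty on $\mu$ is described by a second distribution $g$. Trajectories of bounded length do not in general determine $\mu$. The main theorem of \cite{JLP} (Theorem~2 there) states that, in a large population, this is the only remaining source of error.

The known route to this theorem has three stages. One bounds the marginal likelihood from below. One then bounds from above the contribution of all the priors outside an $\epsilon$-neighborhood of $\mu$, to conclude that the posterior concentrates. Finally, one shows that the worst error over this neighborhood has the right limit as $\epsilon\to0$.

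In this paper, we follow one point, the mean of the posterior, and never study how the posterior spreads its mass. Our contributions are as follows.
\begin{itemize}
\item We observe that, for every data set, the posterior mean has likelihood at least the marginal likelihood (Lemma~\ref{lem}). This takes one application of Jensen's inequality, and it replaces the whole second stage.
\item We deduce the theorem of \cite{JLP} by passing to a convergent subsequence of posterior means (Theorem~\ref{thm}). No test, tail bound, uniform estimate or limit in $\epsilon$ is involved. As in \cite{JLP}, the result holds almost surely, for every $g$ satisfying the Kullback--Leibler (KL) support condition, and for every continuous function of the kernel.
\item We settle two points left implicit in the original statement: its limit is an upper limit, and each initial location must be used by a non-vanishing fraction of the users. Two examples show that the statement fails without these conventions.
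\end{itemize}

\section{Related work}

Consistency under a KL support condition goes back to Schwartz \cite{Schwartz}, who controls the posterior through exponentially powerful tests; see also \cite{GR}. The proof in \cite{JLP} appeals to an analog of her theorem. When the observations take finitely many values, as they do here, tests can be replaced by likelihood estimates that are uniform away from the truth, as in Freedman \cite{Freedman} and Diaconis and Freedman \cite{DF}. This shortens the second stage above, but all three stages remain.

The closest work in spirit concerns Bayesian solutions of empirical Bayes problems. Datta \cite{DattaA} proved $L_1$-consistency of the mixture associated with the posterior mean of the prior. The leave-one-out identity in Lemma~\ref{lem}(i) is also known: it appears as \cite[Proposition~7]{IK}, where it is attributed to Datta \cite{DattaB}. Ignatiadis and Kankanala \cite{IK} and Cannella, Teh, Han and Polyanskiy \cite{CTHP} recently derived regret bounds for such estimators in Gaussian and Poisson models. Both analyses go through posterior contraction.

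Our other ingredients have classical origins too. Lemma~\ref{lem}(ii) combines the harmonic mean identity of Newton and Raftery \cite{NR} with Jensen's inequality. A similar use of log-concavity at the posterior mean shows that the effective number of parameters of \cite{DIC} is non-negative. The principle that an estimator of large likelihood is consistent is due to Wald \cite{Wald} and, for mixtures, to Kiefer and Wolfowitz \cite{KW}. We use Fatou's lemma as in the usual lower bound on the marginal likelihood \cite{GR}, and weak compactness already serves in \cite{JLP}. What we add is the use of Lemma~\ref{lem}(ii) to bypass posterior concentration, which we have not seen elsewhere.

\section{Models and Objectives}\label{sec:model}

This section recalls the setting of \cite{JLP}, mostly with the same notation.

\subsection{Collected Data}

Users $1,2,\ldots$ move in a finite set $\cL$ of locations, and we observe those in $\cU=\{1,\ldots,N+1\}$. The trajectory of user $v$ is $X^v=(X^v_1,\ldots,X^v_{n^v})$, and $X^\cU=(X^v)_{v\in\cU}$. The lengths $n^v$ are i.i.d.\ with law $p$, and $\nb=\max\{n:p(n)>0\}$ is finite.

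The initial locations form a fixed sequence in a set $\cS\subseteq\cL$, such that
\begin{equation}\label{eq:start}
\liminf_{N\to\infty}\frac{|\{v\in\cU:X^v_1=a\}|}{|\cU|}>0,\quad\forall a\in\cS.
\end{equation}
This covers a common initial location. By conditioning, it also covers i.i.d.\ initial locations independent of the lengths and kernels, which is the setting where Schwartz's theorem applies.

Let $\cH_{\nb}$ be the finite set of sequences $x$ of locations such that $x_1\in\cS$ and $p(|x|)>0$, where $|x|$ is the length of $x$. A {\it block} of $\cH_{\nb}$ consists of all the sequences with a given initial location and a given length.

\subsection{Mobility Models}

Let $\Theta$ be the compact set of stochastic matrices indexed by $\cL$, and $\cP(\Theta)$ the set of probability measures on $\Theta$, with the weak topology. For $\theta\in\Theta$ and $\nu\in\cP(\Theta)$, set
\[
P_\theta(x)=\prod_{t=1}^{|x|-1}\theta_{x_t,x_{t+1}},\qquad
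P_\nu(x)=\int P_\theta(x)\,\nu(\ud\theta).
\]
The map $\nu\mapsto P_\nu(x)$ is affine and continuous, and $P_\nu$ is a probability distribution on each block.

The kernels $\theta^v$ are i.i.d.\ with law $\mu\in\cP(\Theta)$, independently of the lengths. Given the kernels and the lengths, the trajectories are independent and $X^v$ has law $P_{\theta^v}$ on its block. To forbid equal consecutive locations, as in \cite{JLP}, one takes $\mu$ supported on kernels with zero diagonal.

\subsection{Bayesian Framework and Objectives}

Fix a user $u$ and a continuous function $f:\Theta\to\mathbb R$. The case used for prediction is $f(\theta)=\theta_{i,j}$. The Bayes rule for a prior $\nu$ is
\begin{equation}\label{eq:bayes}
E_\nu[f(\theta^u)|X^u]=\frac{\int f(\theta)P_\theta(X^u)\,\nu(\ud\theta)}{P_\nu(X^u)}.
\end{equation}
We write $\EE$ for $E_\mu$. The objective is to approach $\EE[f(\theta^u)|X^u]$ without knowing $\mu$.

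\section{Bayesian Non-parametric Inference}

Let $g$ be a probability measure on $\cP(\Theta)$. CAMP uses a Dirichlet process, but the form of $g$ plays no role here. We denote by $E_g$ the expectation in the model where a prior $\nu$ is first drawn from $g$ and then used in place of $\mu$. The estimator under study is $E_g[f(\theta^u)|X^\cU]$.

The $N$ users other than $u$ define the likelihood and the marginal likelihood
\[
\Lambda_N(\nu)=\prod_{v\in\cU\setminus\{u\}}P_\nu(X^v),\qquad
Z_N=\int\Lambda_N\,\ud g.
\]
They also define the posterior $g_N$ and its mean $\nu_N\in\cP(\Theta)$:
\[
\ud g_N=\frac{\Lambda_N}{Z_N}\,\ud g,\qquad
\nu_N(\cdot)=\int\nu(\cdot)\,g_N(\ud\nu).
\]

\begin{lemma}\label{lem}
Assume that the data are possible under $g$, i.e., $\int\prod_{v\in\cU}P_\nu(X^v)\,g(\ud\nu)>0$. Then
\begin{itemize}
\item[(i)] $E_g[f(\theta^u)|X^\cU]=E_{\nu_N}[f(\theta^u)|X^u]$;
\item[(ii)] $\Lambda_N(\nu_N)\ge Z_N>0$.
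\end{itemize}
\end{lemma}
\bp See Appendix~A. \ep

\smallskip
By (i), the other users affect the prediction only through the single prior $\nu_N$. By (ii), this prior explains their trajectories at least as well as a prior drawn from $g$ does on average.

\section{Consistency of the Predictor}

We now let the population grow while $\nb$ stays fixed. Let $\cH^+=\{x\in\cH_{\nb}:P_\mu(x)>0\}$, and
\[
KL_{\nb}(\mu,\nu)=\sum_{x\in\cH^+}P_\mu(x)\log\frac{P_\mu(x)}{P_\nu(x)}\in[0,\infty].
\]
The statement uses two notions from \cite{JLP}.\footnote{One may give positive weights to the blocks, keep only the length $\nb$, or include all lengths up to $\nb$. The law of a shorter trajectory is a marginal of the law at length $\nb$, and taking marginals does not increase KL divergence. These variants therefore change $KL_{\nb}$ by bounded factors only, and leave the hypothesis and the conclusion of Theorem~\ref{thm} unchanged.}

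\noindent{\it KL neighborhood:} $K_\epsilon=\{\nu\in\cP(\Theta):KL_{\nb}(\mu,\nu)<\epsilon\}$.

\noindent{\it KL support:} $\mu$ belongs to the KL support of $g$ when $g(K_\epsilon)>0$ for every $\epsilon>0$.

\begin{theorem}\label{thm}
Let $\mu$ belong to the KL support of $g$. Almost surely, for every user $u$ and every continuous $f:\Theta\to\mathbb R$,
\begin{multline}\label{eq:main}
\limsup_{|\cU|\to\infty}\Big|E_g[f(\theta^u)|X^\cU]-\EE[f(\theta^u)|X^u]\Big|\\
\le\sup_{\substack{\nu\in\cP(\Theta)\\P_\nu=P_\mu\text{ on }\cH_{\nb}}}
\Big|E_\nu[f(\theta^u)|X^u]-\EE[f(\theta^u)|X^u]\Big|.
\end{multline}
\end{theorem}
\bp See Appendix~B. \ep

\smallskip
The choice $f(\theta)=\theta_{i,j}$ gives \cite[Theorem~2]{JLP}, and general $f$ gives the extension noted after its proof.

The bound vanishes in a useful case. Suppose that $n^u<\nb$ and that $i$ is the current location of $u$, and let $X^uj$ be her trajectory followed by $j$. As in Robbins' formula \cite{Robbins}, $E_\nu[\theta^u_{i,j}|X^u]=P_\nu(X^uj)/P_\nu(X^u)$. Both terms of this ratio are sums of values of $P_\nu$ on trajectories of length $\nb$. The r.h.s.\ of \eqref{eq:main} is thus zero, and the predicted law of her next move converges to the one computed with the true prior.

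\section{Examples}

The two examples below justify our reading of the statement in \cite{JLP}; the proof does not use them. In both, $\cL=\{1,2,3\}$, all trajectories have length $2$, and $f(\theta)=\theta_{2,1}$.

\subsection{The Error Need Not Converge}

In \cite{JLP}, inequality \eqref{eq:main} is written with $\lim$. Theorem~\ref{thm} bounds this limit whenever it exists, but it may not exist. Let $\cS=\{1\}$. For $t\in[0,1]$, let $\theta(t)$ have first row $(0,t,1-t)$ and third row $(1,0,0)$. Its second row is $(1,0,0)$ if $t>1/2$, and $(0,0,1)$ otherwise. Take $\mu=\delta_{\theta(1/2)}$, and let $g$ be the law of $\delta_{\theta(T)}$ with $T$ uniform on $[0,1]$. The support condition holds, since $KL_{\nb}(\mu,\delta_{\theta(t)})=-\frac12\log(4t(1-t))$.

The error is the posterior probability that $T>1/2$. Suppose that $k$ of the $m=|\cU|$ users move to location $2$, and let $W_m=2k-m$. The posterior of $T$ is $\mathrm{Beta}(k+1,m-k+1)$, with mean $\frac12+\frac{W_m}{2(m+2)}$ and variance at most $\frac1{4(m+2)}$. By Chebyshev's inequality, the error is within $(m+2)/W_m^2$ of $1$ when $W_m>0$, and of $0$ when $W_m<0$. Now $W_m$ is a simple symmetric random walk, so by the law of the iterated logarithm $W_m/\sqrt m$ is almost surely unbounded in both directions. Hence the error has lower limit $0$ and upper limit $1$. In particular, \eqref{eq:main} is an equality here.

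\subsection{Rare Initial Locations}

Condition \eqref{eq:start} cannot be dropped. Let $\cS=\{1,2\}$, with user $u$ starting at $2$ and all the others at $1$. Let $\theta$ and $\theta'$ differ only in their second rows, which are $(1,0,0)$ and $(\frac12,0,\frac12)$. Take $\mu=\delta_\theta$ and $g$ uniform on $\{\delta_\theta,\delta_{\theta'}\}$. Then $X^u=(2,1)$, the posterior weights are $2/3$ and $1/3$, and the error is $1/6$ for every population size. Yet $P_\nu=P_\mu$ on $\cH_{\nb}$ forces $f=1$ $\nu$-almost surely, so the r.h.s.\ of \eqref{eq:main} is zero.

\section{Concluding Remarks}

We have derived the consistency of cluster-aided predictions from one inequality on the likelihood of the posterior mean. The proof uses the Markov model only through the compactness of $\Theta$, the finiteness of $\cH_{\nb}$ and the continuity of $\theta\mapsto P_\theta(x)$, so it also applies to chains of higher order and to hidden Markov models with finitely many states and outputs. Like the theorem of \cite{JLP}, it concerns the exact posterior expectation under a fixed $g$. Accounting for the Gibbs sampler and for the data-driven updates of $g$ in CAMP is a separate question.

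\section*{Appendix}

Besides Fubini's theorem, Jensen's inequality, Fatou's lemma and the strong law of large numbers, we use two textbook facts. The KL divergence between two distributions on a finite set is non-negative, and is zero only if they are equal (Gibbs' inequality). Every sequence of probability measures on a compact subset of $\mathbb R^d$ has a weakly convergent subsequence (Helly's selection theorem).

\subsection*{A. Proof of Lemma~\ref{lem}}

The integral in the assumption equals $\int P_\nu(X^u)\Lambda_N(\nu)\,g(\ud\nu)$, so $Z_N>0$ and $P_{\nu_N}(X^u)>0$. Bayes' formula gives
\[
E_g[f(\theta^u)|X^\cU]=
\frac{\iint f(\theta)P_\theta(X^u)\,\nu(\ud\theta)\,g_N(\ud\nu)}
{\iint P_\theta(X^u)\,\nu(\ud\theta)\,g_N(\ud\nu)},
\]
which is \eqref{eq:bayes} for the prior $\nu_N$. This proves (i).

Under $g_N$, the vector $(P_\nu(X^v))_{v\in\cU\setminus\{u\}}$ lies almost surely in $(0,1]^N$, and its mean is $(P_{\nu_N}(X^v))_{v\in\cU\setminus\{u\}}$. The function $t\mapsto1/\prod_vt_v=\exp(-\sum_v\log t_v)$ is convex on $(0,1]^N$. By Jensen's inequality,
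\[
\frac1{\Lambda_N(\nu_N)}\le\int\frac{\ud g_N}{\Lambda_N}
=\frac{g(\Lambda_N>0)}{Z_N}\le\frac1{Z_N}.
\]
This proves (ii). \ep

\subsection*{B. Proof of Theorem~\ref{thm}}

For each $a\in\cS$, the trajectories starting at $a$ form an infinite i.i.d.\ sequence with law $x\mapsto p(|x|)P_\mu(x)$. Almost surely, for every $a$, they all lie in $\cH^+$ and their empirical frequencies converge to this law. Fix such an outcome, and then $u$ and $f$. The rest of the argument is deterministic. For $\nu\in K_\epsilon$ we have $P_\nu>0$ on $\cH^+$; since $g(K_\epsilon)>0$, Lemma~\ref{lem} applies.

Take a subsequence of values of $N$ along which the error in \eqref{eq:main} tends to its upper limit. Refine it so that $\nu_N$ converges weakly to some $\nu_\infty\in\cP(\Theta)$, and so that the fraction of users starting at each $a\in\cS$ converges to some $q(a)$, positive by \eqref{eq:start}. All limits below are along this subsequence.

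It suffices to show that $P_{\nu_\infty}=P_\mu$ on $\cH_{\nb}$. Indeed, $\nu_\infty$ is then one of the priors in the supremum in \eqref{eq:main}, and since $P_{\nu_\infty}(X^u)>0$, Lemma~\ref{lem}(i) and \eqref{eq:bayes} give
\[
E_g[f(\theta^u)|X^\cU]\to E_{\nu_\infty}[f(\theta^u)|X^u].
\]

The frequency $r_N(x)$ of a trajectory $x$ among the users other than $u$ tends to $w(x)P_\mu(x)$, where the weight $w(x)=q(x_1)p(|x|)\in(0,1]$ is constant on each block. Let
\[
D(\nu)=\sum_{x\in\cH^+}w(x)P_\mu(x)\log\frac{P_\mu(x)}{P_\nu(x)}.
\]
By Gibbs' inequality on each block, $0\le D(\nu)\le KL_{\nb}(\mu,\nu)$, and $D(\nu)=0$ only if $P_\nu=P_\mu$ on $\cH_{\nb}$.

Suppose that $D(\nu_\infty)>\epsilon$ for some $\epsilon>0$. Then for every $\nu\in K_\epsilon$,
\begin{align*}
\frac1N\log\frac{\Lambda_N(\nu)}{\Lambda_N(\nu_N)}
&=\sum_{x\in\cH^+}r_N(x)\log\frac{P_\nu(x)}{P_{\nu_N}(x)}\\
&\to D(\nu_\infty)-D(\nu)>0,
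\end{align*}
where each term of the finite sum converges in $(-\infty,\infty]$. Thus $\Lambda_N(\nu)/\Lambda_N(\nu_N)\to\infty$ on $K_\epsilon$, a set of positive $g$-measure. By Fatou's lemma,
\[
\frac{Z_N}{\Lambda_N(\nu_N)}=\int\frac{\Lambda_N(\nu)}{\Lambda_N(\nu_N)}\,g(\ud\nu)\to\infty,
\]
whereas this ratio is at most $1$ by Lemma~\ref{lem}(ii). Hence $D(\nu_\infty)=0$, as required. \ep

\end{document}
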